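# Generic Identifiability of Nonlinear ICA: Beyond Structural Sparsity and No-Cancellation

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonlinear independent component analysis (ICA) seeks independent sources behind an unknown nonlinear mixture. Zheng, Ng and Zhang (2022) showed that a sparse mixing Jacobian makes this possible without auxiliary variables. Their theorem needs a graphical condition, Structural Sparsity, and a no-cancellation condition that involves the estimated model. We improve on both. First, under their remaining assumptions, a source is identifiable if and only if no other source affects exactly the same observed variables. Second, we show that no-cancellation can fail for almost every mixing function in a natural family, and we prove identifiability without it. For generic mixing functions, explicit conditions on the true support suffice, and the estimator only has to fit the data and be no more complex than the truth. With a suitable measure of complexity, these conditions hold for all but an exponentially small fraction of supports, including dense square ones.

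## 1 Introduction

In nonlinear ICA one observes $\mathbf x=\mathbf f(\mathbf s)$ and tries to recover the independent sources $\mathbf s$. Independence alone does not determine them (Hyvärinen and Pajunen, 1999). Known remedies use auxiliary variables (Hyvärinen et al., 2019), geometric restrictions on $\mathbf f$ (Buchholz et al., 2022; Nguyen and Fu, 2025), or special source distributions (Kivva et al., 2022; Manring and Huang, 2026).

Another approach restricts which sources affect which observed variables. Building on Lachapelle et al. (2022), Zheng et al. (2022) proved identifiability under Structural Sparsity. Zheng and Zhang (2023) extended this to more observed variables than sources, and Zheng et al. (2026a) proposed a weaker condition called sufficient diversity. The weakest condition so far is Structural Diversity, which asks only that the columns of the Jacobian have distinct supports. Zheng et al. (2026b) show that it suffices when the sources are already known up to a rotation.

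The first three of these results assume that no dependency cancels when one passes from the true sources to the estimated ones. This restricts the estimator, and we show that it does not follow from genericity of the true model. Matthes et al. (2025) avoid the assumption by requiring a sparsity gap at every point. With scalar sources and a square Jacobian, however, such a gap leaves no room for mixing.

This paper makes two contributions. We first show that Structural Diversity is the exact condition in the theorem of Zheng et al. (2022), with no prior reduction to rotations (Thm. 1). Our main results then remove the no-cancellation assumption. For generic mixing functions, we obtain identifiability from the usual $L_0$ count when there are enough observed variables (Thm. 2). A count of parameters extends this to square and dense models (Thm. 3), and so to almost every support (Cor. 1). To our knowledge, no earlier support-based guarantee covers genuinely mixed square models without restricting the estimator's cancellations or its functional form.

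## 2 Preliminaries

A *model* consists of sources and a mixing function,

$$p(\mathbf s)=\prod_{j=1}^n p_j(s_j),\qquad \mathbf x=\mathbf f(\mathbf s)\in\mathbb R^m,\qquad m\ge n\ge2. \tag{1}$$

Each $p_j$ is a smooth positive density on an open interval, and $\mathbf f$ is a smooth embedding of the product of these intervals. An *estimated model* $(\hat{\mathbf s},\hat{\mathbf f})$ is any model with the same $n$, the same image and the same law of $\mathbf x$. Then $\hat{\mathbf s}=\mathbf h(\mathbf s)$ for the diffeomorphism $\mathbf h=\hat{\mathbf f}^{-1}\circ\mathbf f$.

The source $s_j$ is *identified* if some $\hat s_k$ is an invertible function of $s_j$ alone. If all sources are identified, $\mathbf h$ is component-wise up to a permutation.

Replacing each source by the value of its distribution function changes no support. In these *normalized coordinates*, $\mathbf s$ and $\hat{\mathbf s}$ are uniform on $(0,1)^n$, and

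$$\det \mathbf J_{\mathbf h}\equiv\varepsilon\in\{\pm1\},\qquad \mathbf J_{\hat{\mathbf f}}(\mathbf h(\mathbf s))=\mathbf J_{\mathbf f}(\mathbf s)\mathbf T(\mathbf s),\qquad \mathbf T:=\mathbf J_{\mathbf h}^{-1}. \tag{2}$$

**Notations.** Write $[n]=\{1,\dots,n\}$. The support of a matrix-valued function is the set of entries that are not identically zero. Let $\mathcal F$ and $\hat{\mathcal F}$ be the supports of $\mathbf J_{\mathbf f}$ and $\mathbf J_{\hat{\mathbf f}}$. Row $\mathcal F_i\subseteq[n]$ lists the parents of $x_i$, and $\mathcal F_{:,j}$ is column $j$.

**Definition 1.** Distinct sources $s_j,s_k$ are *twins* if $\mathcal F_{:,j}=\mathcal F_{:,k}$. Structural Diversity (Zheng et al., 2026b) means that there are no twins.

**Definition 2.** For $Z\subseteq[m]$, let $\operatorname{rk}Z$ be the largest number of rows of $\mathcal F$ in $Z$ that can be assigned distinct parents. A nonempty set $S\subseteq[n]$ is *avoidable* if

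$$\operatorname{rk}\{i: S\not\subseteq\mathcal F_i\}\ge n-1 .$$

## 3 Identifiability beyond Structural Sparsity

### 3.1 The Exact Structural Condition

Structural Sparsity requires each singleton $\{j\}$ to be an intersection of rows of $\mathcal F$. Equivalently, no column is contained in another. The following theorem, proved in Appx. A.1, shows that only equal columns are an obstacle.

**Theorem 1.** *Consider a model (1) and an estimated model such that:*

*i. (No-cancellation) If $(i,j)\in\mathcal F$ and $(j,k)\in\operatorname{supp}\mathbf T$, then $(i,k)\in\hat{\mathcal F}$.*

*ii. $|\hat{\mathcal F}|\le|\mathcal F|$.*

*Then every source without a twin is identified. Conversely, if a source has a twin, some estimated model satisfies i, has $\hat{\mathcal F}=\mathcal F$, and does not identify that source.*

Assumption *ii* of Zheng et al. (2022, Thm. 1) has two parts. Finitely many gradients of $f_i$ must span the coordinate subspace $\mathbb R^n_{\mathcal F_i}$, and a constant matrix with the support of $\mathbf T$ must send these gradients into $\mathbb R^n_{\hat{\mathcal F}_i}$. By linearity, the two parts imply no-cancellation. Conversely, no-cancellation implies the second part. Thm. 1 therefore replaces Structural Sparsity in their theorem by a necessary and sufficient condition.

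Structural Diversity is also strictly weaker than sufficient diversity. For the rows $\{1\},\{2\},\{1,2,3\},\{1,2,3,4\}$ there are no twins, but $s_3$ meets none of the three alternatives in Assumption 2 of Zheng et al. (2026a). That paper suggests informally that it is enough for each source to occupy its own region of the Venn diagram of the rows, which is the absence of twins. It does not assume independence.

For nested columns, independence cannot simply be omitted. If $\mathbf x=(s_1,s_2+s_1^2)$, the dependent variables $\hat{\mathbf s}=(s_1,s_1+s_2)$ satisfy *i* and *ii*. Our proof uses independence through the uniqueness of monotone rearrangements, an idea that Xi and Bloem-Reddy (2023) applied to triangular mixing functions.

### 3.2 Removing the No-Cancellation Assumption

One might expect cancellations to be accidents. But the estimator is chosen with knowledge of the data, and it can produce them systematically. The Darmois construction (Hyvärinen and Pajunen, 1999) does so, as shown in Appx. A.2.

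**Proposition 1.** *Let $m=n$, let $\mathbf f$ map onto $\mathbb R^n$, and let the density of $\mathbf x$ be a Schwartz function. For any ordering of the observed variables, there is an estimated model with $\hat{\mathcal F}_i\subseteq[i]$ for all $i$. If $|\mathcal F|\ge n(n+1)/2$, one of these models satisfies $|\hat{\mathcal F}|\le|\mathcal F|$ and fails to identify some source.*

For a concrete family, take Gaussian sources and

$$\mathbf f_\theta(\mathbf s)=\mathbf A\mathbf s+\mathbf g_\theta(\mathbf s). \tag{3}$$

Here $\mathbf A$ has support $\mathcal F$ and full column rank. The $i$th component of $\mathbf g_\theta$ is a trigonometric polynomial of degree at most $r\ge2$ in the parents of $x_i$, and $\theta$ collects all the coefficients. For small $\theta$ this is a model, and Prop. 1 applies to it when $m=n$.

Let $m=n\ge3$ and $\mathcal F_i=[n]\setminus\{i\}$. Structural Sparsity holds. For almost every $\theta$, the Hessian of $f_i$ in its parents is nonsingular at the origin, so the gradients of $f_i$ span $\mathbb R^n_{\mathcal F_i}$. Yet $|\mathcal F|\ge n(n+1)/2$. Hence, for almost every small $\theta$, there is a spurious solution at least as sparse as the truth. Only the no-cancellation assumption excludes it.

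We replace that assumption by one on the true model alone. Appx. A.3 attaches to each support $\mathcal F$ a nonzero polynomial $P_{\mathcal F}$. Its variables are the derivatives of the $f_i$ with respect to their parents, up to a finite order $r(\mathcal F)$.

**Definition 3.** The mixing function is *generic* if $P_{\mathcal F}$, evaluated at its derivatives in normalized coordinates, is nonzero on a dense subset of $(0,1)^n$.

A nongeneric function must thus solve one fixed algebraic differential equation on an open set. Such functions are rare (Appx. A.4).

**Proposition 2.** *Fix $\mathcal F$ and the source densities. Let $\mathbf f$ be a random smooth map whose $i$th component depends only on the sources in $\mathcal F_i$. Suppose that, at each point, the derivatives with respect to these sources of orders $0,\dots,r(\mathcal F)$ have a joint Lebesgue density. Then $\mathbf f$ almost surely has support $\mathcal F$ and is generic. In particular, (3) is generic for almost every $\theta$ when $r\ge r(\mathcal F)$.*

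The exceptional set does not depend on the estimator, so the next result holds for all estimated models at once.

**Theorem 2.** *Consider a model (1) and an estimated model such that:*

*i. $\mathbf f$ is generic.*

*ii. $|\hat{\mathcal F}|\le|\mathcal F|$.*

*iii. Either (a) every singleton $\{j\}$ is avoidable, or (b) any two columns of $\mathcal F$ differ in more than $2n(n-1)$ entries.*

*Then all sources are identified.*

The proof is in Appx. A.5. Alternative (b) allows nested columns and suits settings with many observed variables. Alternative (a) is the support version of the classical rank condition in factor analysis (Anderson and Rubin, 1956), although here the positions of the zeros are unknown and the mixing is nonlinear.

For generic models with scalar sources, (a) is strictly weaker than the sparsity gap of Matthes et al. (2025). That gap makes the columns of $\mathbf J_{\mathbf f}(\mathbf s)$ the unique sparsest basis of their span, up to scale and order. If (a) fails at $j$, some nonzero combination of the other columns is supported inside column $j$, and adding a multiple of it removes an entry. In the other direction, the rows $\{1\},\dots,\{n\},[n]$ satisfy (a) and have no gap, because a combination of two columns can again have only two nonzero entries.

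The idea of the proof is as follows. If a competing solution existed for generic $\mathbf f$, it would have to follow every infinitesimal variation of $\mathbf f$. This is the tangent-space reasoning used for generic identifiability of tensors (Chiantini and Ottaviani, 2012). Linearizing (2) gives a system of differential equations. Its highest-order terms show that, for each avoidable $S$, at least as many estimated parent sets as true ones contain all the directions in $S$.

## 4 An Alternative Measure of Simplicity

By Prop. 1, the $L_0$ count cannot identify dense square models. It charges a function of $d$ variables only $d$ units, whereas tabulating that function on a grid with $K$ points per axis takes $K^d$ numbers. We therefore fix any $K>m$ and set

$$c(\mathcal F)=\sum_{i=1}^m K^{|\mathcal F_i|}.$$

Minimizing $c$ first minimizes the largest number of parents, then the number of variables that attain it, and so on.

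**Theorem 3.** *Consider a model (1), an estimated model and an integer $d\ge1$ such that:*

*i. $\mathbf f$ is generic.*

*ii. $c(\hat{\mathcal F})\le c(\mathcal F)$.*

*iii. Every row $\mathcal F_i$ with $|\mathcal F_i|\ge d$ is avoidable.*

*Then every source that has no twin in the submatrix formed by these rows is identified.*

The proof is in Appx. A.6. When *iii* holds with $d=1$, the converse in Thm. 1 makes the result exact: a source is identified by all estimated models satisfying *ii* if and only if it has no twin.

**The square case.** If $m=n$, invertibility gives $\operatorname{rk}Z=|Z|$ for every $Z$. A row is then avoidable exactly when no other row contains it. So a generic square model is identifiable whenever its columns are distinct and none of its rows contains another.

These conditions are typical at every fixed density and for every $m$ (Appx. A.7).

**Corollary 1.** *Fix $0<p<1$, and include each entry in $\mathcal F\subseteq[m]\times[n]$ independently with probability $p$. There are $C,\gamma>0$, depending only on $p$, such that for all $m\ge n$ the following holds with probability at least $1-Ce^{-\gamma n}$. Generic models with support $\mathcal F$ exist, and for each of them, every estimated model with $c(\hat{\mathcal F})\le c(\mathcal F)$ identifies all sources.*

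By contrast, for $m=n$ and $p>1/2$, the support exceeds the threshold of Prop. 1 with probability tending to one.

## 5 Examples

Our results concern population distributions, so we illustrate them with exact examples rather than experiments.

**Almost fully connected mixing.** Let $m=n\ge3$ and $\mathcal F_i=[n]\setminus\{i\}$, the support for which the $L_0$ count failed in Sec. 3.2. Any estimated support without a full row satisfies $c(\hat{\mathcal F})\le c(\mathcal F)$. By Thm. 3, a generic model is therefore identifiable among all models in which each observed variable misses some source. The Jacobian has only $n$ zeros.

**A global source.** Let $x_1=f_1(s_1)$ and $x_i=f_i(s_1,s_i)$ for $2\le i\le n$. Structural Sparsity fails, but for $n\ge3$ Thm. 3 applies with $d=2$.

**Avoidability cannot be dropped.** For $n=2$ the preceding support still has no twins. Take the family (3) and apply Prop. 1 with the observed variables reversed. The estimated model is no more complex than the truth under either count, yet $\hat s_1$ is an invertible function of $x_2$ and so depends on both sources.

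## 6 Discussion and Conclusion

**Assumptions.** Our proofs use independence of the sources, which the arguments of Zheng et al. (2022) and Matthes et al. (2025) do not. The polynomial $P_{\mathcal F}$ comes from an existence argument, and we give no bound on $r(\mathcal F)$. Special families, such as linear maps, need not be generic. Both counts refer to exact supports, so continuous relaxations and finite samples need separate analysis.

**Conclusion.** Under no-cancellation, twins are the only obstacle to identification by sparsity. Without that assumption, generic mixing functions remain identifiable for almost every support, provided complexity is measured by $c$. We have not classified all generically identifiable supports. In particular, we leave open whether the $L_0$ count suffices for typical sparse square supports.

## A Proofs

We use normalized coordinates except in A.2 and A.4. At each point of the cube, $(ds_j)$ and $(dh_k)$ are bases of the cotangent space, related by $ds_j=\sum_kT_{jk}\,dh_k$. Put

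$$E(S)=\operatorname{span}\{ds_j:j\in S\},\qquad \hat E(S)=\operatorname{span}\{dh_k:k\in S\}.$$

Write $E_i=E(\mathcal F_i)$ and $\hat E_i=\hat E(\hat{\mathcal F}_i)$, so that $df_i\in E_i\cap\hat E_i$. Call $S$ *aligned* at a point if $E(S)=\hat E(\hat S)$ there for some $\hat S$. The sets aligned at a point include $\emptyset$ and $[n]$, and are closed under unions and intersections.

### A.1 Proof of Theorem 1

**Lemma 1.** *Let $\mathcal S$ be a family of subsets of $[n]$, each aligned at a dense set of points. Suppose that for every $j'\ne j$, some member of $\mathcal S$ contains exactly one of $j,j'$. Then $s_j$ is identified.*

*Proof.* Fix $S\in\mathcal S$. As $\hat S$ varies, the sets of points where $E(S)=\hat E(\hat S)$ are closed, disjoint and finite in number. Their union is dense, so it is the whole cube. By connectedness, a single $\hat S$ works everywhere.

Let $A$ be the intersection of the members containing $j$, with $A=[n]$ if there are none. Let $B$ be the intersection of $A$ with the union of the members not containing $j$. The hypothesis gives $B=A\setminus\{j\}$. Both sets are aligned everywhere, with fixed partners $\hat B$ and $\hat A=\hat B\cup\{k\}$.

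Both coordinate domains are cubes. Hence $E(B)=\hat E(\hat B)$ implies that $\mathbf s_B$ and $\hat{\mathbf s}_{\hat B}$ are functions of each other. Likewise $\hat s_k=h_k(s_j,\mathbf s_B)$. Since $dh_k\notin E(B)$, the derivative $\partial_jh_k$ never vanishes, and so has constant sign.

Now $\hat s_k$ is independent of $\hat{\mathbf s}_{\hat B}$, hence of $\mathbf s_B$. So for almost every $\mathbf s_B$, the strictly monotone map $h_k(\cdot,\mathbf s_B)$ preserves the uniform law. It equals $s_j$ or $1-s_j$, according to the sign. By continuity this holds for every $\mathbf s_B$. ∎

*Sufficiency.* No-cancellation gives $E_i\subseteq\hat E_i$ at every point. Also $\sum_i\dim\hat E_i=|\hat{\mathcal F}|\le|\mathcal F|=\sum_i\dim E_i$. Thus $E_i=\hat E_i$ for all $i$, and Lemma 1 applies to the family of rows.

*Necessity.* Let $s_j,s_k$ be twins. Define $\mathbf h$ by transforming both into standard Gaussians, rotating the pair by $\omega\in(0,\pi/2)$, and transforming back. This preserves the uniform law and does not identify $s_j$. Put $\hat{\mathbf f}=\mathbf f\circ\mathbf h^{-1}$.

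The two supports can differ only if a row containing $j$ and $k$ loses one of these entries. A given entry is lost for at most one $\omega$. Otherwise $f_i$ would be constant along two independent directions in the Gaussian plane, and would not depend on $s_j$. So $\hat{\mathcal F}=\mathcal F$ for all but finitely many $\omega$. The only nonzero off-diagonal entries of $\mathbf T$ are $(j,k)$ and $(k,j)$, so no-cancellation holds. ∎

### A.2 Proof of Proposition 1

Let $\rho_k$ be the density of $(x_1,\dots,x_k)$, which is positive and Schwartz, and let $\rho_0=1$. Set

$$\hat s_k=\frac{\int_{-\infty}^{x_k}\rho_k(x_1,\dots,x_{k-1},u)\,du}{\rho_{k-1}(x_1,\dots,x_{k-1})}.$$

This is a triangular diffeomorphism from $\mathbb R^n$ to $(0,1)^n$ with Jacobian determinant $\rho_n$, so $\hat{\mathbf s}$ is uniform. Its inverse $\hat{\mathbf f}$ is triangular, so $\hat{\mathcal F}_i\subseteq[i]$ and $|\hat{\mathcal F}|\le n(n+1)/2$. If $|\mathcal F|\ge n(n+1)/2>n$, some observed variable has at least two parents. Placing it first makes $\hat s_1$ depend on at least two sources. ∎

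We also check the claims about (3). For small $\theta$, the Lipschitz constant of $\mathbf g_\theta$ is below the least singular value of $\mathbf A$. Then $\mathbf f_\theta$ is a bi-Lipschitz embedding, and it is onto when $m=n$. In that case all derivatives of positive order of $\mathbf f_\theta$ and its inverse are bounded, so Gaussian sources give a Schwartz density.

### A.3 The Polynomial $P_{\mathcal F}$ and the Counting Inequality

Let $L$ be a field of characteristic zero with commuting derivations $\partial_1,\dots,\partial_n$. Let $D$ be the ring of formal operators $\sum_\alpha c_\alpha\partial^\alpha$ with $c_\alpha\in L$, and let $D_a$ consist of those of order at most $a$. The *symbol* $\sigma(A)\in L[\xi_1,\dots,\xi_n]$ of a nonzero operator is its top-order part, with $\xi_j$ in place of $\partial_j$. It satisfies $\sigma(AB)=\sigma(A)\sigma(B)$.

The next lemma is a standard property of characteristic varieties (see Hotta et al., 2008). We include a proof.

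**Lemma 2.** *Let $\psi_1,\dots,\psi_e$ lie in a left $D$-module, with $V_l\psi_l=0$ for operators $V_l$ of order one. Then every $w\in\sum_lD\psi_l$ is annihilated by an operator whose symbol is a power of $\prod_l\sigma(V_l)$.*

*Proof.* Let $M_a=\sum_lD_a\psi_l$, with $M_{-1}=0$, and let $\Pi=V_1\cdots V_e$. Operators commute up to lower order. So for $A\in D_a$ and each $l$, we have $\Pi A\in DV_l+D_{a+e-1}$. Hence $\Pi M_a\subseteq M_{a+e-1}$.

Let $N_a=Dw\cap M_a$. The graded $L[\xi]$-module $\bigoplus_aN_a/N_{a-1}$ embeds in the finitely generated module $\bigoplus_aM_a/M_{a-1}$. Since $L[\xi]$ is Noetherian, it is generated by the classes of finitely many elements $C_\mu w$, with $C_\mu\in D$. Let $c$ bound the orders of the $C_\mu$. Induction on $a$ gives $N_a\subseteq D_{a+c}w$.

If $w\in M_b$, it follows that $\Pi^\nu w=Qw$ for some $Q$ of order at most $b+c+\nu(e-1)$. For $\nu>b+c$, the operator $\Pi^\nu-Q$ has symbol $\sigma(\Pi)^\nu$. ∎

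**Configurations.** Fix $\mathcal F$. A *configuration* is a triple $(\varepsilon,\hat{\mathcal F},\mathcal T)$ with $\varepsilon=\pm1$, $\hat{\mathcal F}\subseteq[m]\times[n]$ and $\mathcal T\subseteq[n]\times[n]$. For nonempty $S\subseteq[n]$, define

$$U_l=\{j:\mathcal T_j\subseteq\hat{\mathcal F}_l\},\qquad Z(S)=\{l:S\not\subseteq U_l\},\qquad X(S)=\{i\in Z(S):S\subseteq\mathcal F_i\}.$$

Call the configuration *admissible* if, whenever $X(S)\ne\emptyset$,

$$\operatorname{rk}\big(Z(S)\setminus X(S)\big)+|X(S)|\le n-1. \tag{4}$$

Introduce indeterminates $y_{i,\alpha}$ for $i\in[m]$ and $\alpha\in\mathbb N^n$ supported in $\mathcal F_i$, and $z_{k,\beta}$ for $k\in[n]$ and $\beta\in\mathbb N^n$. They stand for $\partial^\alpha f_i$ and $\partial^\beta h_k$. On $R=\mathbb Q[y,z]$, let $\partial_j$ be the derivation that raises the $j$th entry of the multi-index, except that $\partial_jy_{i,\alpha}=0$ for $j\notin\mathcal F_i$. These derivations commute. Write $y_i=y_{i,0}$ and $z_k=z_{k,0}$, and put

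$$J_{ij}=\partial_jy_i,\qquad H_{kj}=\partial_jz_k,\qquad T=\varepsilon\operatorname{adj}H,\qquad q=\prod_{(j,k)\in\mathcal T}T_{jk}.$$

Let $I\subseteq R$ be the ideal generated by the following elements and all their derivatives:

$$\det H-\varepsilon,\qquad (JT)_{lk}\ \text{ for }(l,k)\notin\hat{\mathcal F},\qquad T_{jk}\ \text{ for }(j,k)\notin\mathcal T.$$

**Lemma 3.** *If the configuration is not admissible, then $q^\nu P\in I$ for some $\nu\ge0$ and some nonzero $P\in\mathbb Q[y]$.*

*Proof.* We assume that $I$ contains no such element and prove (4).

*Step 1: a differential field.* The elements $q^\nu P$ form a multiplicative set, so some prime ideal $\mathfrak p_0\supseteq I$ avoids them. Let $\mathfrak p$ be the kernel of the Taylor homomorphism

$$R\to(R/\mathfrak p_0)[[u_1,\dots,u_n]],\qquad a\mapsto\sum_\beta(\partial^\beta a)\,u^\beta/\beta!\,.$$

The target is a domain, so $\mathfrak p$ is prime. It is stable under each $\partial_j$, and $I\subseteq\mathfrak p\subseteq\mathfrak p_0$.

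The derivations therefore pass to the fraction field $L$ of $R/\mathfrak p$. In $L$, the $y_{i,\alpha}$ are algebraically independent over $\mathbb Q$, and $T=H^{-1}$ has support exactly $\mathcal T$. Because the nonzero entries of $J$ are algebraically independent, a minor of $J$ is nonzero exactly when its support contains a perfect matching. So the rows of $J$ indexed by any set $Z$ have rank $\operatorname{rk}Z$.

*Step 2: linearization.* Let $\delta:L\to\Omega$ be the universal derivation into the Kähler differentials of $L$ over $\mathbb Q$. We use two standard facts.

- In characteristic zero, algebraically independent elements have $L$-linearly independent differentials (Eisenbud, 1995, Thm. 16.14).
- The rule $\partial_j(a\,\delta b)=(\partial_ja)\,\delta b+a\,\delta(\partial_jb)$ makes $\Omega$ a left $D$-module (Johnson, 1969).

Define

$$V_k=\sum_jT_{jk}\partial_j,\qquad W_j=\sum_kT_{jk}\,\delta z_k,\qquad \hat\delta a=\delta a-\sum_j(\partial_ja)W_j .$$

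Informally, $V_k$ is differentiation in $\hat s_k$, while $\delta$ and $\hat\delta$ are variations at fixed $\mathbf s$ and at fixed $\hat{\mathbf s}$. The map $\hat\delta$ is a derivation with $\hat\delta z_k=0$. Expanding both terms gives, for all $a\in L$,

$$V_k(\hat\delta a)-\hat\delta(V_ka)=-\sum_j(\partial_ja)\big(V_kW_j+\hat\delta T_{jk}\big).$$

The left side vanishes for $a=z_1,\dots,z_n$, since $V_kz_{k'}\in\{0,1\}$. As $H$ is invertible, $V_kW_j+\hat\delta T_{jk}=0$ for every $j$. Thus $V_k$ commutes with $\hat\delta$.

Put $\varphi_l=\delta y_l$ and $\psi_l=\hat\delta y_l$. Since $V_ky_l=(JT)_{lk}$, we obtain

$$\varphi_l-\psi_l=\sum_jJ_{lj}W_j,\qquad V_k\psi_l=0\quad\text{for }k\notin\hat{\mathcal F}_l. \tag{5}$$

Piola's identity $\sum_j\partial_j(\operatorname{adj}H)_{jk}=0$ and Jacobi's formula give

$$\sum_j\partial_jW_j=\sum_{j,k}T_{jk}\,\delta H_{kj}=\varepsilon\,\delta(\det H)=0. \tag{6}$$

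*Step 3: an obstruction.* Fix $S$, write $Z=Z(S)$ and $X=X(S)$, and let $i\in X$. Call an operator *active* if its symbol remains nonzero after setting $\xi_j=0$ for all $j\notin\mathcal F_i$. Products of active operators are active. We claim that there is no relation

$$\sum_{l\in Z}A_l(\varphi_l-\psi_l)=0\qquad\text{with all }A_l\in D\text{ and }A_i\text{ active.} \tag{7}$$

For each $l\in Z$, choose $j\in S\setminus U_l$ and then $k(l)\in\mathcal T_j\setminus\hat{\mathcal F}_l$. By (5), $V_{k(l)}\psi_l=0$. This operator is active, because $T_{j,k(l)}\ne0$ and $j\in S\subseteq\mathcal F_i$.

Suppose (7) holds. By Lemma 2, an active operator $B$ annihilates $\sum_lA_l\psi_l$, so $\sum_{l}BA_l\varphi_l=0$. Now $\partial^\alpha\varphi_l$ equals $\delta y_{l,\alpha}$ if $\alpha$ is supported in $\mathcal F_l$, and is zero otherwise. The $\delta y_{l,\alpha}$ are linearly independent. So $BA_i$ contains no term $\partial^\alpha$ with $\alpha$ supported in $\mathcal F_i$. This is impossible, since $BA_i$ is active.

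*Step 4: ranks.* Suppose row $i$ of $J$ lies in the span of the other rows in $Z$. By (5), this linear dependence gives a relation (7) with $A_l\in L$ and $A_i=1$, which is impossible. This applies to every $i\in X$, so

$$\operatorname{rk}Z=\operatorname{rk}(Z\setminus X)+|X|.$$

It remains to exclude $\operatorname{rk}Z=n$. In that case, choose $n$ independent rows $Z'\subseteq Z$, which must include $i$. Let $G$ be the inverse of this submatrix of $J$. By (5), $W_j=\sum_{l\in Z'}G_{jl}(\varphi_l-\psi_l)$. Substituting in (6) gives

$$\sum_{l\in Z'}A_l(\varphi_l-\psi_l)=0,\qquad A_l=\sum_j\partial_j\circ G_{jl}.$$

Since $\sum_jJ_{ij}G_{ji}=1$, we have $G_{ji}\ne0$ for some $j\in\mathcal F_i$. So $A_i$, whose symbol is $\sum_jG_{ji}\xi_j$, is active. This contradicts Step 3 and proves (4). ∎

**The polynomial.** There are finitely many configurations. For each inadmissible one, fix a polynomial $P$ from Lemma 3. Define $P_{\mathcal F}$ as the product of these polynomials and of all $J_{ij}$ with $(i,j)\in\mathcal F$. Let $r(\mathcal F)$ be the highest order of a derivative that occurs in it.

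**Lemma 4.** *Let $\mathbf f$ be generic. For any estimated model, the following hold simultaneously at a dense set of points.*

1. *$\partial_jf_i\ne0$ for all $(i,j)\in\mathcal F$.*
2. *For each $j$, at most $n-1$ rows $i$ have $j\in\mathcal F_i$ and $ds_j\notin\hat E_i$.*
3. *For every avoidable $S$,*
$$\#\{l:E(S)\subseteq\hat E_l\}\ \ge\ \#\{i:E(S)\subseteq E_i\}.$$

*Proof.* The points where $P_{\mathcal F}\ne0$ form a dense open set. So do the points near which the support of the matrix $\mathbf T(\mathbf s)$ is constant: in any open set, take a point where that support has maximal size. Fix a point in both sets, and let $\mathcal T$ be the support of $\mathbf T$ there. Claim 1 is immediate.

Consider the configuration $(\varepsilon,\hat{\mathcal F},\mathcal T)$. Substituting the derivatives of $\mathbf f$ and $\mathbf h$ for $y$ and $z$ commutes with each $\partial_j$. By (2), every element of $I$ then vanishes near the point, while $q$ and $P_{\mathcal F}$ do not vanish at it. By Lemma 3, the configuration is admissible.

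At this point $U_l=\{j:ds_j\in\hat E_l\}$. Claim 2 follows from (4) with $S=\{j\}$.

For claim 3, let $Y=\{l:S\subseteq U_l,\ S\not\subseteq\mathcal F_l\}$. The left side minus the right side equals $|Y|-|X(S)|$, so we may assume $X(S)\ne\emptyset$. The rows of $\mathcal F$ that do not contain $S$ are those in $Z(S)\setminus X(S)$ and those in $Y$. Avoidability and (4) give

$$n-1\le\operatorname{rk}\big(Z(S)\setminus X(S)\big)+|Y|\le n-1-|X(S)|+|Y|.\qquad∎$$

### A.4 Proof of Proposition 2

Passing to normalized coordinates is a fixed component-wise diffeomorphism. At each point it acts invertibly and linearly on the relevant derivatives, so they still have a joint density. The zero set of $P_{\mathcal F}$ is Lebesgue null. Hence, almost surely, $P_{\mathcal F}\ne0$ at all rational points of the cube. The factors $J_{ij}$ ensure that the support is $\mathcal F$.

For (3), note that $e^{\mathrm is_j}-e^{\mathrm ia_j}$ vanishes to exactly first order at $s_j=a_j$. Polynomials of degree at most $r$ in these functions therefore realize every Taylor polynomial of order $r$ at $\mathbf a$. Taking real parts shows that the affine map from $\theta$ to the relevant derivatives at $\mathbf a$ is onto. Any absolutely continuous law for $\theta$, such as a Gaussian, thus satisfies the hypothesis. ∎

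### A.5 Proof of Theorem 2

Work at a point given by Lemma 4, and let $U_l=\{j:ds_j\in\hat E_l\}$. Since $df_l\in\hat E_l$, claim 1 gives

$$\hat E_l=E(S)\ \Longrightarrow\ \mathcal F_l\subseteq S. \tag{8}$$

*Case (a).* Applying claim 3 to each singleton yields

$$|\hat{\mathcal F}|=\sum_l\dim\hat E_l\ \ge\ \sum_l|U_l|=\sum_j\#\{l:ds_j\in\hat E_l\}\ \ge\ \sum_j|\mathcal F_{:,j}|=|\mathcal F|.$$

By Assumption *ii*, equality holds throughout. Thus $\hat E_l=E(U_l)$, and (8) gives $\mathcal F_l\subseteq U_l$. The total sizes agree, so $U_l=\mathcal F_l$ and every row is aligned.

The rows that miss $j$ have rank $n-1$, so every other source occurs in one of them. Hence there are no twins, and Lemma 1 identifies all sources.

*Case (b).* We always have $E(U_l\cap\mathcal F_l)\subseteq\hat E_l$. By (8), equality forces $\hat E_l=E_l$. Using Assumption *ii* and claim 2,

$$\#\{l:\hat E_l\ne E_l\}\le|\hat{\mathcal F}|-\sum_l|U_l\cap\mathcal F_l|\le\sum_l|\mathcal F_l\setminus U_l|\le n(n-1).$$

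Number the sources so that $|\mathcal F_{:,j}|$ is nonincreasing in $j$. For $j<k$, more than $n(n-1)$ rows contain $j$ but not $k$. At least one of them, say $S_{jk}$, is aligned. For $1\le t<n$, it follows that

$$[t]=\bigcup_{j\le t}\ \bigcap_{k>t}S_{jk}$$

is aligned. The sets $[t]$ do not depend on the point, and they separate all pairs of sources. Lemma 1 completes the proof. ∎

### A.6 Proof of Theorem 3

Work at a point given by Lemma 4. For $e=n,n-1,\dots,d$, we show that the lists $(E_i)$ and $(\hat E_i)$ contain the same subspaces of dimension $e$, with multiplicity.

Assume this for all larger dimensions, and delete those subspaces from both lists. The deletion removes equal amounts from both sides of claim 3, and from both sides of $c(\hat{\mathcal F})\le c(\mathcal F)$. Let $a$ and $\hat a$ be the numbers of $e$-dimensional members of the two lists.

Let $S$ be a row of $\mathcal F$ of size $e$, so that $S$ is avoidable. A remaining subspace contains $E(S)$ only if it equals $E(S)$. By claim 3, $E(S)$ therefore occurs at least as often among the $\hat E_l$ as among the $E_i$. Hence $\hat a\ge a$, and the $e$-dimensional members agree if $\hat a=a$.

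If $\hat a>a$, the remaining cost of $\hat{\mathcal F}$ is at least

$$(a+1)K^e>aK^e+mK^{e-1}.$$

The right side bounds the remaining cost of $\mathcal F$, which contradicts Assumption *ii*. This completes the induction.

Every row of size at least $d$ is thus aligned at a dense set of points. Apply Lemma 1 to these rows. ∎

### A.7 Proof of Corollary 1

Let $d=\lceil(p+p^2)n/2\rceil$. Consider three events for the first $n$ rows.

1. *Each row has at least $d$ entries, and any two share fewer than $d$.* By Hoeffding's inequality, this fails with probability at most $n^2e^{-n(p-p^2)^2/2}$.

2. *The columns are distinct on these rows.* This fails with probability at most $n^2(1-2p(1-p))^n$.

3. *These rows have rank $n$.* Otherwise Hall's theorem gives an $a\times(n+1-a)$ block of zeros for some $a\in[n]$. With $b=\min(a,n+1-a)$, there are at most $n^{2b}$ such blocks, each with at least $bn/2$ entries. So the failure probability is at most $2\sum_{b=1}^n\big(n^2(1-p)^{n/2}\big)^b$.

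All three bounds are exponentially small in $n$, and none involves $m$.

Suppose the three events occur. Any set of at least $d$ sources lies in at most one of the first $n$ rows. The rest of these rows have rank at least $n-1$, so the set is avoidable. Moreover, the rows of size at least $d$ include the first $n$, so they leave no twins. Thm. 3 then identifies all sources. Finally, event 3 provides a matrix $\mathbf A$ of full column rank with support $\mathcal F$, so (3) and Prop. 2 supply generic models. ∎
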